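# The minimal number of connections of a threshold network that sorts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many connections a feed-forward network of hard-limiting units needs in order to sort $n$ real numbers, that is, to output the $n\times n$ permutation matrix of their ordering. We prove that $4n^2-O(n)$ connections are necessary, whatever the depth and the weights. If connections may skip layers, then $(4+o(1))n^2$ connections suffice, even at constant depth. It follows that a strictly layered perceptron with a constant number of layers can sort with $O(n^2)$ connections. We also show that a three-layered perceptron cannot.

*Key words:* multi-layered perceptrons, threshold circuits, wire complexity, sorting, intersecting codes

## 1 Introduction

The size of a neural network can be measured by its units or by its connections, and the two measures can be far apart. Zwietering, Aarts & Wessels [13] construct a three-layered perceptron that sorts $n$ numbers with $O(n^2)$ units, and they show in [14] that three layers are necessary. Their network has $\Theta(n^3)$ connections. They remark that this makes its direct simulation more expensive than the enumerative sorting algorithm that it resembles. We ask what the minimal number of connections is, and whether it can be reached at constant depth.

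An enumerative network compares all pairs and then counts, for each number, how many others precede it. With ordinary counters this takes $O(n^2)$ connections and depth $O(\log n)$; see Muller & Preparata [10]. Threshold units can count $n$ bits with $O(n^{1+\varepsilon})$ connections at a depth depending on $\varepsilon$; see Beame, Brisson & Ladner [3] and Paturi & Saks [11]. This gives $O(n^{2+\varepsilon})$ connections for sorting, the best constant-depth bound known to us. Better counters cannot remove the $\varepsilon$. At any fixed depth, even the parity of $n$ bits needs $n^{1+\Omega(1)}$ connections; see Impagliazzo, Paturi & Saks [7] and the recent improvement by Zhou & Li [12].

We show that sorting avoids this obstacle, and we determine the leading constant. Every sorting network has at least $4n^2-O(n)$ connections. There is a network of constant depth, with connections that skip layers, that has $4n^2+O(n^{2-\eta})$ connections for a constant $\eta>0$.

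Section 2 fixes the model and shows that three-layered perceptrons need superquadratically many connections. Section 3.1 presents a method for merging two sorted blocks, Section 3.2 turns it into a network, and Section 3.3 proves the matching lower bound. Section 4 compares the result with enumerative sorting, and Section 5 lists what remains open.

## 2 Formulation and first results

Let $\Theta(t)=1$ for $t\ge0$ and $\Theta(t)=0$ otherwise. A *threshold network* has inputs $x_1,\dots,x_n\in\mathbb R$ and a finite sequence of units. Each unit applies $\Theta$ to an affine function of the inputs and of earlier units. A *connection* is a nonzero weight; thresholds are not counted. The *depth* is the largest number of units on a path. In a *multi-layered perceptron*, the first layer reads the inputs, each further layer reads only the preceding one, and the last layer consists of the outputs.

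Write $a\prec b$ if $x_a<x_b$, or if $x_a=x_b$ and $a<b$. As in [13], a network *sorts* if it has $n^2$ output units $y_{ij}$ such that $y_{ij}=1$ exactly when $j$ has position $i$ in this order. Our lower bounds use only inputs without ties.

For $a<b$, the *comparator* $\Theta(x_b-x_a)$ computes the truth value $[a\prec b]$. Since $[b\prec a]=1-[a\prec b]$, a later unit can read either value through one connection.

We begin with the architecture of [13]. We use the Littlewood–Offord lemma of Erdős [6]: if $k$ terms of a sum with independent uniform signs have absolute value at least $t>0$, then the sum lies in a given interval of length $O(t)$ with probability $O((1+k)^{-1/2})$.

**Lemma 1** *Suppose a three-layered perceptron sorts and its first layer consists of comparators or their complements. Then the number $W$ of connections between its first two layers is $\Omega(n^{5/2}/\sqrt{\log n})$.*

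**Proof**
Each second-layer unit has the form
$$h=\Theta\Big(\sum_{a<b}w_{ab}\,\mathrm{sgn}(x_a-x_b)-\theta\Big).$$
Put $w_{ba}=-w_{ab}$. Call $b$ a *neighbour* of $a$ for $h$ if $w_{ab}\ne0$, and let $d(h,a)$ be the number of neighbours. Then $\sum_{h,a}d(h,a)\le2W$.

*Step 1.* Let $a,b,c$ occupy three consecutive positions, and fix the other positions. The six arrangements form a hexagon whose edges are adjacent swaps. Suppose that each second-layer unit changes along the swaps of at most one pair. On the hexagon, each is then an affine function of one comparison.

Consider the output unit that places $b$ in the middle. Its argument would have the same sum over $abc,cba$ as over $bac,cab$. This is impossible, since the first sum is nonnegative and the second is negative. So, after renaming, some $h$ has $w_{ab}w_{ac}\neq0$ and changes along a swap of $a$ and $b$.

*Step 2.* Take a uniformly random list of the indices and independent uniform signs $\sigma_e$. Let $x_e$ be $\sigma_e$ times the place of $e$ in the list. The argument of $h$ is then $\sum_e\sigma_e\alpha_e-\theta$, where $\alpha_e$ is the sum of $w_{eb}$ over the $b$ listed before $e$.

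Given $h$ and $a$, call a neighbour $b$ *marked* if it is adjacent to another neighbour in the list with $a$ deleted. Let $E(h,a,b)$ be the event that $b$ is marked, $a$ is listed immediately before $b$, and exchanging them in the list changes $h$.

Three successive entries of the list with equal signs occupy consecutive positions in the order. By Step 1, each of the $n-2$ windows of three places therefore contains such a pair $a,b$, for some $h$, with probability at least $\frac14\cdot\frac16$. A pair lies in at most two windows, so
$$\sum_{h,a,b}\Pr(E(h,a,b))\ge (n-2)/48. \tag{1}$$

*Step 3.* Fix $h$ and $a$, put $d=d(h,a)$, and condition on the list with $a$ deleted. For a neighbour $b$, let $\alpha_e^b$ be the coefficients obtained by inserting $a$ just before $b$. Let $n_b$ be the number of $e\ne a$ with $|\alpha^b_e|\ge|w_{ab}|/2$. The exchange alters the argument of $h$ by at most $2|w_{ab}|$. For marked $b$, the conditional probability of $E(h,a,b)$ is therefore $O(n^{-1}(1+n_b)^{-1/2})$.

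Rank the neighbours by increasing $|w_{ab}|$, breaking ties in a fixed way. If $e$ is listed between two neighbours $b$ and $b'$, then $|\alpha_e^b-\alpha_e^{b'}|=|w_{ae}|$. So if $e$ outranks both, it is counted in $n_b$ or in $n_{b'}$. Let $I_r$ be the set of neighbours with $n_b<r$, and let $b_0$ be its lowest-ranked member. Every other $b\in I_r$ is outranked by fewer than $2r$ of the neighbours listed between $b_0$ and $b$.

The neighbours appear in random order. Fix a starting place in their sequence and a direction. Consider the events that the $k$th following neighbour is outranked by fewer than $2r$ of the $k-1$ in between. They are independent, with probabilities $\min(1,2r/k)$. Apply Chernoff's bound, and a union bound over the start, the direction and $r\le n$. With probability $1-O(n^{-3})$, we obtain $|I_r|=O(r\log n)$ for all $r$.

In that case the $k$th smallest value of $1+n_b$ is $\Omega(k/\log n)$. If $M$ neighbours are marked, the sum of $(1+n_b)^{-1/2}$ over them is thus $O(\sqrt{M\log n})$. Since $\mathbb E M\le 2d^2/(n-1)$, we get
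$$\sum_b\Pr(E(h,a,b))=O\big(d\,n^{-3/2}\sqrt{\log n}\big).$$
Summing over $h$ and $a$ and comparing with (1) proves the lemma. $\square$

**Theorem 1** *Every three-layered perceptron that sorts has $\Omega(n^{11/5}/(\log n)^{2/5})$ connections.*

**Proof**
Let $W$ be the number of connections. Then $W\ge n^2$, and we may assume $W\le n^{11/5}$. Put each index into a set $V$ independently with probability $p=\frac1{10}\sqrt{n/W}$. Then $pn\to\infty$ and $p^3W=pn/100$. By the inequalities of Chebyshev and Markov, some $V$ has the following properties:

- $|V|\ge pn/2$;
- at most $pn/10$ first-layer units read three or more inputs, all in $V$;
- at most $10p^2W=n/10$ connections leave first-layer units that read exactly two inputs, both in $V$.

For each unit in the second item, delete one of its inputs from $V$. At least $2pn/5$ indices remain.

Choose a point whose coordinates in $V$ are equal and which is otherwise generic. A first-layer hyperplane through this point must have the form $x_a=x_b$ with $a,b\in V$. Near the point all other first-layer units are constant, the indices in $V$ occupy consecutive positions, and all their orders occur. Lemma 1 therefore gives $n=\Omega((pn)^{5/2}/\sqrt{\log n})$. Substituting $p$ yields the bound. $\square$

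## 3 Main Results

We now allow more layers. The numbers are divided into small blocks, each block is sorted by any polynomial method, and every two blocks are merged. The difficulty is to merge two blocks of size $m$ with essentially $2m^2$ connections.

### 3.1 Merging With Two Readings Per Comparison

A small fixed set of comparisons is processed at will. Every other comparison is connected to just two units. Each of these units is shared by many comparisons and can report only one of them.

The following lemma determines how the units are shared. It uses intersecting codes; see Cohen & Lempel [5]. The idea of letting a code act on a product set, so that unwanted configurations fall into a sparse set, is taken from Alon, Moitra & Sudakov [2].

**Lemma 2** *Let $k\ge1$, $X=\mathbb F_3^{48k}$, $m=|X|$ and $g=2^k$. There are a set $D\subset X$ with $|D|\le m/g$ and a partition of $X\setminus D$ into classes of size $g$, such that*
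$$z'+z''-z\in D \tag{2}$$
*whenever $z,z',z''$ lie in one class and $z'\ne z$, $z''\ne z$.*

**Proof**
Take a uniformly random linear map $\mathbb F_2^k\to\mathbb F_2^{48k}$, and identify vectors with their supports. The images of two nonzero vectors, equal or not, share each coordinate independently with probability at least $1/4$. By Hoeffding's inequality they share fewer than $6k$ coordinates with probability at most $e^{-3k/2}<4^{-k}$. Hence there is a binary linear code with $g$ words in which $|P\cap Q|\ge6k$ for all nonzero words $P,Q$.

Let $D$ consist of the $z\in X$ that vanish on $P\cap Q$ for some nonzero words $P,Q$. Then $|D|\le4^k3^{-6k}m\le m/g$.

Let $z^P$ be $z$ with its coordinates in $P$ negated. This is an action of the code that preserves $D$. It is free outside $D$, because $z^P=z$ means that $z$ vanishes on $P$. Take the orbits outside $D$ as classes. On $P\cap Q$ we have $z^P+z^Q-z=-3z=0$, which proves (2). $\square$

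Let $A$ and $B$ be disjoint blocks of $m$ indices, each labelled by the elements of $X$. Let $\rho(u)\in\{1,\dots,m\}$ be the rank of $u$ within its own block.

**Definition 1** A *cell* is a pair $\{a,b\}$ with $a\in A$ and $b\in B$. The set $K$ consists of the cells whose labels satisfy $b-a\in D$. For each class $C$, every $a\in A$ owns the *group* $a+C\subset B$, and every $b\in B$ owns the group $b-C\subset A$.

Thus $|K|\le m^2/g$, and there are at most $2m^2/g$ groups, counted with their owners. For a cell $\{u,v\}\notin K$, exactly one group of $u$ contains $v$, and exactly one group of $v$ contains $u$. If $v'\neq v$ lies in the former and $u'\ne u$ in the latter, then
$$\{u',v'\}\in K. \tag{3}$$
This follows from (2) and the identity $b'-a'=(b'-a)+(b-a')-(b-a)$.

**Definition 2** Let $u,v$ lie in different blocks. A set $S$ of cells *certifies* $v\prec u$ if it contains a cell $\{u',v'\}$, with $u'$ in the block of $u$, such that $v\preceq v'\prec u'\preceq u$. Let $\lambda_S(u)$ be the number of $v$ for which $S$ certifies $v\prec u$.

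The certified $v$ are those with $\rho(v)\le\lambda_S(u)$. With $u'$ ranging over the block of $u$, and with $\max\emptyset=0$, we have
$$\lambda_S(u)=\max\{\rho(v') : \{u',v'\}\in S,\ v'\prec u',\ \rho(u')\le\rho(u)\}. \tag{4}$$

**Definition 3** For a group $R$ owned by $u$, put
$$c(u,R)=|\{v\in R:\rho(v)\le\lambda_K(u)\}|.$$
If $c(u,R)<g$, the group *selects* the cell $\{u,v\}$, where $v$ is the lowest member of $R$ with $\rho(v)>\lambda_K(u)$.

The selected cell depends on the input. Nevertheless one unit with fixed connections reads its outcome, because $v$ is the $(c(u,R)+1)$th lowest member of $R$:
$$[v\prec u]=\Theta\Big(\sum_{v'\in R}[v'\prec u]-c(u,R)-1\Big). \tag{5}$$

**Lemma 3** *Let $S$ consist of $K$ and the selected cells. For every $u$, the number of elements of the other block that precede $u$ is $\lambda_S(u)$.*

**Proof**
Certified relations are true. Suppose that $v\prec u$ holds but $S$ does not certify it. Then $\{u,v\}$ is neither in $K$ nor selected, and $K$ certifies neither $v\prec u$ nor $u\prec v$.

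The group of $u$ containing $v$ therefore selects some $v'\prec v$, and $K$ does not certify $v'\prec u$. Likewise, the group of $v$ containing $u$ selects some $u'\prec u$, and $K$ does not certify $u'\prec v$.

By (3), the cell $\{u',v'\}$ is in $K$. If $v'\prec u'$, it certifies $v'\prec u$. If $u'\prec v'$, it certifies $u'\prec v$. Either case is a contradiction. $\square$

### 3.2 Constructing The Network

It remains to compute the numbers $c(u,R)$ with far fewer than $g$ connections per group on average. We use two known results.

- Sorting, counting, iterated addition and taking maxima of binary numbers have threshold networks of constant depth and polynomial size; see Chandra, Stockmeyer & Vishkin [4].
- If $s$ divides $r$ and $r\ge2s^2$, an $r\times s$ array can be sorted in four passes, separated by fixed rearrangements. Each pass sorts at most $s+1$ disjoint lists of length $r$. This is columnsort; see Leighton [8].

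**Lemma 4** *Fix $\varepsilon>0$. Suppose we are given $N$ records, each with a key and a value, and $N$ queries, all nonnegative integers of $O(\log N)$ bits. A network of constant depth with $O(N^{1+\varepsilon})$ connections computes, for each query $q$, the sum and the maximum of the values whose key is at most $q$. The same holds for the values whose key equals $q$.*

**Proof**
Pad the length to a power of two. Columnsort reduces sorting to four passes on lists of length $O(N^{2/3})$. After $t$ recursions there are $4^t$ passes, each on lists of length $O(N^{(2/3)^t})$ and of total length $O(N)$. Sort these lists by [4]. For a large enough constant $t$, this takes $O(N^{1+\varepsilon})$ connections.

Sort the records and the queries together. A query gets value zero and is placed after the records with the same key. Compute all prefix sums and prefix maxima by an upward and a downward pass through a tree of constant height. The degree of the tree is a small enough power of $N$, and each node uses [4]. Then sort back by original index.

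The sum for one key is a difference of two prefix sums. For the maximum, write each key in front of its value, take the prefix maximum, and check its key. $\square$

In particular, Lemma 4 performs $N$ simultaneous look-ups in a table of size $N$. It also gives the number of records with a given key and, by complementing values, their least value. Unused records receive a reserved key.

Write $g=m^\delta$, where $\delta=1/(48\log_23)$, and put $s=\lceil m/\sqrt g\rceil$. The *checkpoints* are $s,2s,\dots,\lceil m/s\rceil s$. A block is *prepared* if the following numbers are available in binary:

- the rank $\rho(v)$ of each of its elements;
- for each checkpoint $t$ and each subset $R$ of the form $a+C$ or $b-C$, the number of $v\in R$ with $\rho(v)\le t$, and the least rank in $R$ exceeding $t$, if there is one.

There are at most $2m^2$ such subsets. By [4], a block can be prepared from its own comparators in constant depth with $O(m^\kappa)$ connections, for an absolute constant $\kappa\geq2$.

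**Lemma 5** *Given two prepared blocks and the comparators between them, a network of constant depth with at most $2m^2+O(m^{2-\delta/4})$ connections computes, for each element, how many elements of the other block precede it.*

**Proof**
The network has four stages.

1. Compute every $\lambda_K(u)$ from (4) by Lemma 4, separately for the two blocks. A cell $\{u',v'\}\in K$ supplies the key $\rho(u')$ and the value $\rho(v')[v'\prec u']$. The queries are the numbers $\rho(u)$.

2. For each $u$, let $t(u)$ be the least checkpoint that is at least $\lambda_K(u)$. Look up by rank the at most $s$ elements $v$ of the other block with $\lambda_K(u)<\rho(v)\le t(u)$. For each of them, look up the class of the label difference $b-a$ of the cell $\{u,v\}$ in a fixed table of size $m$. Unless the cell is in $K$, form a record whose key consists of $u$ and this class, and whose value is $\rho(v)$.

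   For each group $R$ of $u$, obtain the number and the least value of its records by Lemma 4. Also fetch the two prepared numbers for $R$ and $t(u)$, using a multiplexer over the checkpoints. Then $c(u,R)$ is the prepared count minus the number of records. The rank of the selected element is the least recorded value or, if there are no records, the prepared next rank.

3. For each group, evaluate (5) with one unit. It has $g$ connections from comparators and $O(\log m)$ connections from the digits of $c(u,R)$.

4. Both ranks and the outcome of every selected cell are now known. Repeat Stage 1 with these cells added to $K$. By Lemma 3 this gives the required numbers.

Each cell outside $K$ is read by two groups, so Stage 3 uses at most $2m^2$ connections from comparators. The multiplexers take $O(\sqrt g\log m)$ connections per group, hence $O(m^{2-\delta/2}\log m)$ in total.

Lemma 4 is applied a constant number of times, with $N=O(ms+m^2/g)=O(m^{2-\delta/2})$. All other operations act on $O(\log m)$ bits at a time and cost $(\log m)^{O(1)}$ connections per record or group. Taking $\varepsilon$ small enough gives the bound. $\square$

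**Theorem 2** *There is a constant $\eta>0$ such that $n$ numbers can be sorted by a threshold network of constant depth with at most $4n^2+O(n^{2-\eta})$ connections.*

**Proof**
We may assume that $n$ is large. Put $\gamma=1/(2\kappa)$, and take the largest $k$ with $m=3^{48k}\le n^\gamma$. Then $m=\Theta(n^\gamma)$. Divide the indices into $q=\lceil n/m\rceil$ blocks. Fill the last block with dummy elements that follow all others in a fixed order, so that their comparisons are constants.

The comparators take $n(n-1)$ connections. Preparing the blocks takes $O(qm^\kappa)=O(n^{3/2})$. By Lemma 5, merging all pairs of blocks takes at most
$$\binom q2\big(2m^2+O(m^{2-\delta/4})\big)\le n^2+O(nm)+O(n^2m^{-\delta/4}).$$

The position of $u$ is $\rho(u)$ plus the $q-1$ results of its merges. Lemma 4, applied to $O(n^2/m)$ records with key $u$, computes all positions in binary with $O(n^{2-\gamma/2})$ connections.

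Split the digits of each position into two halves. For each half and each of its $O(\sqrt n)$ possible values, use one unit to test for that value. This takes $O(n^{3/2}\log n)$ connections. Each output $y_{ij}$ is the conjunction of two such tests, which adds $2n^2$ connections. Adding the counts proves the theorem. $\square$

**Corollary 1** *A multi-layered perceptron with a constant number of layers can sort $n$ numbers with $O(n^2)$ connections.*

**Proof**
After constant units are absorbed into thresholds, the network of Theorem 2 has $O(n^2)$ units, and only its comparators read the inputs. Place each unit in the layer given by its depth. Copy its value through the later layers as far as needed, using one connection per layer. $\square$

### 3.3 Proving Minimality

Let $n$ be large, and fix any sorting network with at most $4n^2$ connections. Let $\ell_t(x)$ be the linear form that unit $t$ applies to the real inputs. The threshold of $t$ and the units feeding $t$ contribute one of finitely many constants to its argument. If $\ell_t\ne0$, each of these constants defines a hyperplane, which we call a *hyperplane of $t$*. An input is *generic* if it has no ties and lies on none of these hyperplanes.

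**Definition 4** For each $(i,j)$, the first unit that agrees on all generic inputs with $y_{ij}$, or on all generic inputs with $1-y_{ij}$, is a *terminal of position $i$*. All other units are *inner*. An inner unit is a *hub* if it feeds at least $n/100$ terminals.

There are $n^2$ distinct terminals and at most $400n$ hubs. A terminal is not constant, is not a function of one real input, and is not a copy or complement of an earlier unit. So every terminal has at least two incoming connections.

**Definition 5** Let $e=\{a,b\}$ be a pair of indices. A unit $t$ is an *$e$-unit* if $\ell_t$ is a nonzero multiple of $x_a-x_b$. It is *auxiliary for $e$* if $\ell_t$ involves three or four variables and has the form $\alpha(x_a-x_b)+\beta(x_c-x_d)$. The pair $e$ is

- *regular* if fewer than $n/100$ terminals are $e$-units or auxiliary for $e$;
- *simple* if it is regular, has exactly one inner $e$-unit $p_e$, and $p_e$ is not a hub;
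- *narrow* if it is simple and $p_e$ feeds at most one inner unit.

A unit with three variables is auxiliary for at most three pairs. A unit with four variables is auxiliary only for pairs with opposite coefficients, of which there are at most four. In particular, all but at most $400n$ pairs are regular.

**Lemma 6**

*(i) Every regular pair $e$ has an inner $e$-unit.*

*(ii) If $e$ is narrow, then $p_e$ feeds exactly one inner unit $q_e$, and $q_e$ is a hub or feeds an inner unit.*

*(iii) Let $e$ be narrow with no inner auxiliary unit, and let $f\ne e$ be simple. Then $q_e\ne p_f$. If $f$ is narrow, then also $q_e\ne q_f$.*

**Proof**
Let $x,x'$ be generic inputs with different orders. If a unit has different values at $x$ and $x'$, then it is fed by another such unit, or one of its hyperplanes separates $x$ from $x'$. Trace backwards from the first terminal whose values differ. This gives a *changing path* with the following properties:

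- all its units have different values at $x$ and $x'$;
- its first unit has a separating hyperplane;
- its last unit is a terminal of a position where the two orders differ;
- its other units are inner.

Say that a regular pair $e$ *blocks* the positions of the terminals that are $e$-units or auxiliary for $e$. An inner unit that is not a hub blocks the positions of the terminals that it feeds. Any four such pairs or units together block fewer than $n/25$ positions, so they leave four consecutive positions free.

(i) Choose a point on $x_a=x_b$ at which $a$ and $b$ share two consecutive positions not blocked by $e$. Let it have no other ties and lie on no other hyperplane of the network. Take generic $x,x'$ close to it on opposite sides. A changing path starts at an $e$-unit. By the choice of positions, this unit is not a terminal.

(ii) Also avoid the positions blocked by $p_e$. The path starts at $p_e$. Its second unit cannot be the terminal, so it is an inner unit $q_e$. If $q_e$ is not a hub, repeat the argument while also avoiding the positions blocked by $q_e$. The third unit of the path is then inner.

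(iii) Choose a point at which both $e$ and $f$ are tied and which is otherwise generic. Let the tied indices occupy consecutive positions not blocked by $e$, $f$, $p_e$ or $p_f$. Close to this point, take three generic inputs with distinct orders that differ only in the comparisons $e$ and $f$. For disjoint pairs this is clearly possible. For $e=\{a,b\}$ and $f=\{a,c\}$, keep $x_b<x_c$ and put $x_a$ below, between or above them.

A hyperplane separating two of these inputs passes through the chosen point, so its linear form is a combination of the two tied differences. In the overlapping case, $x_b=x_c$ does not separate them. The hyperplane therefore belongs to an $e$-unit, an $f$-unit, or a unit auxiliary for $e$. Hence a changing path starts at $p_e$ or $p_f$, and its second unit is inner.

So for any two of the three inputs, either $q_e$ changes, or $p_f$ changes. In the latter case $q_f$ changes too if $f$ is narrow. If $q_e$ were equal to $p_f$ or $q_f$, this unit would take three distinct values, which is impossible. $\square$

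**Theorem 3** *Every threshold network that sorts $n$ numbers, of any depth and with any real weights, has at least $4n^2-O(n)$ connections.*

**Proof**
We may assume that there are at most $4n^2$ connections. At least $2n^2$ of them enter terminals. To all but $O(n)$ pairs we assign four connections that enter inner units.

If a pair $e$ has two inner $e$-units, assign to it their four connections from the inputs. By Lemma 6(i) and the bound on hubs, all but $O(n)$ of the remaining pairs are simple. A simple pair $e$ receives the two connections from the inputs to $p_e$, and two more as follows.

1. If $e$ is not narrow, take two connections from $p_e$ to inner units.
2. If $e$ is narrow and has an inner auxiliary unit, take the connection from $p_e$ to $q_e$ and one connection from an input to that auxiliary unit. A unit is auxiliary for no more pairs than it has variables, so these choices can be made distinct.
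3. Otherwise, take the connection from $p_e$ to $q_e$ and one from $q_e$ to an inner unit. By Lemma 6(ii) this is possible unless $q_e$ is a hub.

By Lemma 6(iii), the units $q_e$ in Case 3 differ from each other and from all the units $p_f$. Hence at most $400n$ pairs are lost in Case 3, and no connection is assigned twice. The total is at least
$$2n^2+4\left(\binom n2-O(n)\right)=4n^2-O(n). \qquad\square$$

## 4 Discussion

Up to lower-order terms, the network of Theorem 2 spends $n^2$ connections on making the comparisons, $n^2$ on reading them, and $2n^2$ on writing the output. Everything else, including the addition of the partial ranks, costs $o(n^2)$.

This is consistent with the lower bounds for counting in [7, 12]. The $n-1$ comparisons of one number can take arbitrary values, but they are not the only information available about that number. Once a group has been sorted, its comparisons with an outside element form a step function, and (5) can read any one of them by shifting a threshold.

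Using a sparse first round of comparisons and transitivity to prepare a second round is familiar from sorting in rounds; see Alon & Azar [1]. Here there is a further constraint, because the second round must pass through fixed units that report one bit each. Property (3) ensures that these bits suffice.

For sigmoidal units, symmetric functions already have constant-depth networks with linearly many connections; see Li, Reichman, Williams & Wu [9]. That construction sends a whole sum along one connection, which a hard-limiting unit cannot do.

## 5 Concluding Remarks

The minimal number of connections of a threshold network that sorts is $(4+o(1))n^2$, and unbounded depth has no advantage over constant depth in the leading term. The result is asymptotic. We have not optimized the depth or $\eta$, and the construction is useful only for very large $n$.

For strictly layered perceptrons with a sufficiently large constant number of layers, Corollary 1 and Theorem 3 give the order $\Theta(n^2)$ but not the leading constant. Theorem 1 shows that this order needs at least four layers, and the exact number is open. For three layers with comparators in the first, a gap remains between the $\Omega(n^{5/2}/\sqrt{\log n})$ connections of Lemma 1 and the $O(n^3)$ of [13].

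## References

[1] N. Alon and Y. Azar, Sorting, approximate sorting, and searching in rounds, *SIAM J. Discrete Math.* 1 (1988).

[2] N. Alon, A. Moitra and B. Sudakov, Nearly complete graphs decomposable into large induced matchings and their applications, arXiv:1111.0253 (2011).

[3] P. Beame, E. Brisson and R. Ladner, The complexity of computing symmetric functions using threshold circuits, *Theoret. Comput. Sci.* 100 (1992).

[4] A.K. Chandra, L. Stockmeyer and U. Vishkin, Constant depth reducibility, *SIAM J. Comput.* 13 (1984).

[5] G. Cohen and A. Lempel, Linear intersecting codes, *Discrete Math.* 56 (1985).

[6] P. Erdős, On a lemma of Littlewood and Offord, *Bull. Amer. Math. Soc.* 51 (1945).

[7] R. Impagliazzo, R. Paturi and M.E. Saks, Size–depth tradeoffs for threshold circuits, *SIAM J. Comput.* 26 (1997).

[8] T. Leighton, Tight bounds on the complexity of parallel sorting, *IEEE Trans. Comput.* 34 (1985).

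[9] J. Li, D. Reichman, R. Williams and T. Wu, New gate, weight and wire complexity bounds for sigmoid neural networks, arXiv:2611.21910 (2026).

[10] D.E. Muller and F.P. Preparata, Bounds to complexities of networks for sorting and for switching, *J. ACM* 22 (1975).

[11] R. Paturi and M.E. Saks, Approximating threshold circuits by rational functions, *Inform. and Comput.* 112 (1994).

[12] H. Zhou and J. Li, ScaleShift: base-two wire lower bounds for threshold circuits, arXiv:2612.00239 (2026).

[13] P.J. Zwietering, E.H.L. Aarts and J. Wessels, The construction of minimal multi-layered perceptrons: a case study for sorting, Memorandum COSOR 92-14, Eindhoven University of Technology (1992).

[14] P.J. Zwietering, E.H.L. Aarts and J. Wessels, The minimal number of layers of a perceptron that sorts, *J. Parallel Distrib. Comput.* 20 (1994).
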